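\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{tm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{cy}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\bH}{\bar{\mathcal H}}
\newcommand{\cT}{\mathcal T}

\title{History-free synchrony at every lag in loglinear\\
point process models of spike trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the conditional loglinear model of Kass, Kelly and Loh, the probability
that two neurons spike at a given lag is the product of their
history-dependent firing probabilities and a synchrony factor that does not
depend on history. The model was constructed for one lag at a time. We ask
whether it can hold at all lags together. For binned trains with bounded
firing rates, one of which recovers from refractoriness in bounded time, a
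bounded history-free factor at all lags on an infinite time interval forces
independence. For Bernoulli trains with a common rate on a finite interval we
find the exact exponential rate at which the factor must approach 1. The
obstruction disappears when each firing rate is conditioned on the histories
of both neurons. Any two spike train laws with densities, and any measurable
function of two times bounded away from zero and infinity, then determine
exactly one joint law with a density. This is a single continuous-time process
with an explicit likelihood, and the mutual information between its two trains
is an explicit weighted integral of the trial-averaged joint intensity. The
construction extends to any number of neurons taken in a fixed order, while
its symmetric analogue for three neurons does not exist in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dependence between two neurons is seldom examined at a single lag. The
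cross-correlogram and the joint peristimulus time histogram [Aertsen et al.\
(1989)] display all lags at once, and the shape of the display is what gets
interpreted. Both are averages over trials, so they mix the interaction between
the neurons with refractoriness, bursting and other effects of each neuron's
own past.

Kass, Kelly and Loh (2011), building on Ventura, Cai and Kass (2005), separated
these effects with a loglinear model in which the main effects depend on
spiking history and the interactions do not; see also Kelly and Kass (2012).
Because the interaction is history-free, rare joint spikes can be pooled over
histories. Those authors raised the goal of treating all combinations of lags,
and constructed a family of marked point processes, indexed by the bin width,
that accommodates one fixed lag. If their model is fitted at each lag in turn,
the result is a history-adjusted correlogram. Is there any pair of dependent
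spike trains for which all of these models are true together?

We show that on long trials, under mild bounds on the firing rates, there is
essentially none. We then show that a change in the conditioning of the main
effects reverses the answer. After this change the law of each neuron and the
entire two-time synchrony function may be chosen separately.

The modified synchrony factor is a point process version of the cross-ratio of
Clayton (1978) and Oakes (1989). For a pair of failure times the three hazards
that enter it are those of Dabrowska (1988). A constant cross-ratio gives the
Clayton distribution, Nan et al.\ (2006) built the distribution with a
piecewise constant cross-ratio, and Hu et al.\ (2011) estimated smooth ones.
We need existence and uniqueness for a measurable cross-ratio that may fall
below 1, in which case the hazards can explode; we know of no reference for
this and prove it here. To pass from single events to trains we use the vine
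construction of Joe (1996) and Bedford and Cooke (2002), which Barthel et al.\
(2019) applied to the gaps within one recurrent event process. Other models for
several processes work with marginal rate ratios [Ning et al.\ (2015)], with
frailties [Bedair, Hong and Al-Khalidi (2021)] or with cross-neuron coupling
terms [Truccolo et al.\ (2005), Pillow et al.\ (2008)]. A rate ratio does not
determine a joint law, and the other two approaches do not allow arbitrary
single-neuron laws to be prescribed.

\subsection{A motivating example}\label{sec:example}

Take bins of 5 milliseconds and two neurons firing at 20 spikes per second, so
that each spikes in a bin with probability $p=0.1$. Let different bins be
independent, and let joint spikes within a bin have probability $2p^2$. At lag
zero the synchrony factor is 2, whatever the history. Now consider a spike of
neuron 1 followed one bin later by a spike of neuron 2. The history of neuron 2
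records whether it fired in the earlier bin. The factor is 2 if it did and
$8/9$ if it did not.

One might hope to remove this dependence by choosing the joint law more
carefully. Theorem~\ref{tm:sharp} shows that this cannot be done. If two trains
with these margins have a history-free factor at every lag, the factor is
within $0.003$ of 1 whenever half a second of the trial remains. By comparison,
Kass, Kelly and Loh estimated a lag-zero factor of $e^{0.82}\approx2.3$ for one
pair of neurons in visual cortex.

\subsection{Overview of approach}

Spikes are observed on $[0,T)$, and $\cH^i_t$ is the set of spike times of
neuron $i$ in $[0,t)$. For bin width $\delta$, let
$\cT=\{0,\delta,\ldots,T-\delta\}$, let $X^i(t)$ indicate a spike in
$[t,t+\delta)$, and let $\bH^i_t$ be the binned history before $t$. We write
\[
P^i_1(t|\cdot)=P(X^i(t)=1|\cdot),\qquad
P^{1,2}_{1,1}(s,t|\cdot)=P(X^1(s)=1,X^2(t)=1|\cdot).
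\]
Each neuron has its own time argument. We condition on the history of neuron 1
up to $s$ and that of neuron 2 up to $t$, and let $s$ and $t$ vary freely.

Section~\ref{sec:method} states the two models, and Section~\ref{sec:frame}
defines the two-time intensities. Section~\ref{sec:own} gives the negative
results and Section~\ref{sec:joint} the construction.
Section~\ref{sec:disc} contains some discussion. Proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Own-history models}

Imposing the conditional model of Kass, Kelly and Loh (2011, Sections 2.2 and
6.2) at every lag gives
\begin{equation}\label{eq:own}
P^{1,2}_{1,1}(s,t|\bH^1_s,\bH^2_t)
=\zeta(s,t)\,P^1_1(s|\bH^1_s)\,P^2_1(t|\bH^2_t)
\qquad\forall s,t\in\cT,
\end{equation}
with $\zeta$ nonrandom. We call this the \emph{own-history model}. Here and
below, statements about binned histories refer to those of positive
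probability.

\subsection{Joint-history models}

The alternative is to give all three terms the same conditioning. In continuous
time this reads
\begin{equation}\label{eq:joint}
\lambda^{1,2}(s,t|\cH^1_s,\cH^2_t)
=\xi(s,t)\,\lambda^1(s|\cH^1_s,\cH^2_t)\,\lambda^2(t|\cH^1_s,\cH^2_t),
\end{equation}
with $\xi$ nonrandom. We call this the \emph{joint-history model}. It says that
observing a spike of neuron 2 at $t$ multiplies the intensity of neuron 1 at
$s$ by $\xi(s,t)$, whatever the two histories and whichever of $s$ and $t$
comes first. In the lag-zero family of Kass, Kelly and Loh the two ways of
conditioning agree at $s=t$ as $\delta\to0$, so there was no need to choose
between them.

\section{A two-time point process framework}\label{sec:frame}

A law for one or more spike trains on $[0,T)$, $T<\infty$, is \emph{regular} if
it is absolutely continuous with respect to that of independent unit-rate
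Poisson processes. With a view to larger ensembles, we let the first train be
the merged train of $d\ge1$ neurons. Its events are
$(\sigma_1,\kappa_1),(\sigma_2,\kappa_2),\ldots$ in order of time, where
$\kappa_k\in\{1,\ldots,d\}$ identifies the neuron. The second train has spike
times $\tau_1,\tau_2,\ldots$. After its last spike each sequence takes a
terminal value, to which we assign the time $T$. We put $\sigma_0=\tau_0=0$.
Densities of events are taken with respect to Lebesgue measure on $[0,T)$,
counting measure on the marks, and a unit mass at the terminal value. A joint
law is regular exactly when the first $k$ and first $l$ events have a joint
density for all $k,l$.

Condition on these $k+l$ events and write $(\sigma,\kappa)$ and $\tau$ for the
next ones. For $s,t<T$, define conditional densities and a conditional survival
function by
\begin{align*}
f_i(s,t)\,ds\,dt&=P(\sigma\in ds,\kappa=i,\tau\in dt),&
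A_i(s,t)\,ds&=P(\sigma\in ds,\kappa=i,\tau\ge t),\\
B(s,t)\,dt&=P(\sigma\ge s,\tau\in dt),&
S(s,t)&=P(\sigma\ge s,\tau\ge t).
\end{align*}
When the histories up to $s$ and $t$ consist of the $k+l$ given events, the
intensity of neuron $i$ at $s$ is $a_i=A_i/S$, that of the second train at $t$
is $b=B/S$, and the joint intensity is $f_i/S$. The precise meaning of
(\ref{eq:joint}), with one function $\xi_i$ for each mark, is that
\begin{equation}\label{eq:cross}
f_iS=\xi_iA_iB\qquad\text{almost everywhere on }[0,T)^2,\quad i=1,\ldots,d,
\end{equation}
for all $k,l\ge0$ and almost all values of the given events. We will use the
function
\[
\psi(z)=\log z-1+1/z\ \ge\ 0.
\]

\begin{pn}\label{pn:one}
Let densities for $(\sigma,\kappa)$ and for $\tau$ be given, and let
$\xi_i:[0,T)^2\to[1/M,M]$ be measurable. Exactly one joint law with a density
has these margins and satisfies \textup{(\ref{eq:cross})}. If the margins
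depend measurably on a parameter, so does the joint density. The mutual
information between $(\sigma,\kappa)$ and $\tau$ is
$E[\psi(\xi_\kappa(\sigma,\tau));\ \sigma<T,\ \tau<T]$.
\end{pn}

\section{Theoretical results: Own-history models}\label{sec:own}

\subsection{Trains with history dependence}

The following condition permits refractory periods and arbitrarily long memory.

\medskip\noindent\textit{Condition} (I). There are constants
$0<\lambda_0\le\Lambda$ and $\theta>0$, with $\Lambda\delta\le1/2$ and $\theta$
a multiple of $\delta$, such that $P^i_1(t|\bH^i_t)\le\Lambda\delta$ for
$i=1,2$, and $P^1_1(s|\bH^1_s)\ge\lambda_0\delta$ whenever neuron 1 has no
spike in $[s-\theta,s)$.
\medskip

Let $\Gamma$ be the largest value of $\delta^{-1}P^2_1(t|\bH^1_T)$, so that
$\Gamma\le1/\delta$. Let $D(s,t)$ be the largest $L^1$ distance between the
conditional laws of $\bH^2_t$ given two values of $\bH^1_s$.

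\begin{tm}\label{tm:rigid}
Suppose that condition \textup{(I)} holds, that $0\le\zeta\le M$ with $M\ge1$,
and that the two sides of \textup{(\ref{eq:own})} differ by at most
$\varepsilon\delta^2$ for all $s,t$ and all histories. There are constants
$c,C>0$, depending only on $\lambda_0,\Lambda,\theta$ and $M$, such that
\[
|\zeta(s,t)-1|\,\frac{P^2_1(t)}{\delta}+D(s,t)
\le Ce^{4M\Lambda t}\bigl\{\Gamma e^{-c(T-s)}+\varepsilon\bigr\}
\qquad\forall s,t\in\cT.
\]
\end{tm}

Taking $\varepsilon=0$ and letting $T\to\infty$ gives the following.

\begin{cy}
If condition \textup{(I)} and \textup{(\ref{eq:own})} hold on $[0,\infty)$ with
$\zeta$ bounded, then the two binned trains are independent.
\end{cy}

Passing to a family of processes indexed by $\delta$ does not help. The
$O(\delta^3)$ remainder allowed by Kass, Kelly and Loh corresponds to
$\varepsilon=O(\delta)$, and boundedness of $\Gamma$ is a conditional form of
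their sparsity condition. Suppose that $\Gamma$ and the other constants are
uniform in $\delta$ and $T$. Letting $\delta\to0$ and then $T\to\infty$ forces
$\zeta(s,t)\to1$ at each fixed $(s,t)$ where the marginal rate of neuron 2 is
bounded below. The bound is informative only when $t$ is small compared with
$T-s$, but this suffices when $\zeta$ depends on the lag alone.

\subsection{Bernoulli trains}

Now let each train, taken by itself, consist of independent Bernoulli($p$)
variables, with $0<p\le1/2$. Suppose that $k$ bins remain after bin $s$ and $l$
bins remain after bin $t$. Let $\Delta(k,l)$ be the supremum of
$|\zeta(s,t)-1|$ over all $T$ and all joint laws with these margins that
satisfy (\ref{eq:own}).

\begin{tm}\label{tm:sharp}
For all $k,l\ge0$,
\[
\Bigl(\frac{1-p}{1+p}\Bigr)^{k+l}\le\Delta(k,l)\le p^{-2}(1-p)^{\max(k,l)}.
\]
At each fixed lag $h\ge0$ the lower bound gives the exact exponential rate:
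\[
\lim_{k\to\infty}\Delta(k,k+h)^{1/k}=\Bigl(\frac{1-p}{1+p}\Bigr)^2.
\]
\end{tm}

The limit equals $\exp\{-4p+O(p^3)\}$. For narrow bins, each further spike that
a neuron is expected to fire before the trial ends thus divides the attainable
excess synchrony by about $e^4$.

\section{Theoretical results: Joint-history models}\label{sec:joint}

\subsection{Case of $\nu=2$ neurons}

Abbreviate $a(s,t)=\lambda^1(s|\cH^1_s,\cH^2_t)$ and
$b(s,t)=\lambda^2(t|\cH^1_s,\cH^2_t)$. Let $\lambda^{1,2}(s,t)$ be the marginal
joint intensity, that is, the density of the expected number of spike pairs at
$(s,t)$. This is the function estimated by the joint peristimulus time
histogram. Sums and products below run over spikes in $[0,T)$.

\begin{tm}\label{tm:main}
Let two regular single-neuron laws be given, with conditional intensities
$\lambda^1(s|\cH^1_s)$ and $\lambda^2(t|\cH^2_t)$, and let
$\xi:[0,T)^2\to[1/M,M]$ be measurable. Exactly one regular joint law has these
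margins and satisfies \textup{(\ref{eq:joint})}. Its restriction to $[0,T')$,
$T'<T$, is the corresponding law for that interval. It has the following
properties.

\textup{(a)} Almost surely the intensities satisfy
\begin{equation}\label{eq:ab}
\begin{split}
a(s,t)&=\lambda^1(s|\cH^1_s)\prod_{\tau_l<t}\xi(s,\tau_l)\,
\exp\Bigl\{-\int_0^t[\xi(s,v)-1]\,b(s,v)\,dv\Bigr\},\\
b(s,t)&=\lambda^2(t|\cH^2_t)\prod_{\sigma_k<s}\xi(\sigma_k,t)\,
\exp\Bigl\{-\int_0^s[\xi(u,t)-1]\,a(u,t)\,du\Bigr\}.
\end{split}
\end{equation}

\textup{(b)} Almost surely the log likelihood ratio against the product of the
margins is
\begin{align*}
&\sum_{k,l}\log\xi(\sigma_k,\tau_l)
-\sum_k\int_0^T[\xi(\sigma_k,t)-1]\,b(\sigma_k,t)\,dt\\
&\qquad-\sum_l\int_0^T[\xi(s,\tau_l)-1]\,a(s,\tau_l)\,ds
+\int_0^T\!\!\int_0^T(\xi-1)\,ab\,ds\,dt.
\end{align*}

\textup{(c)} The mutual information between the two trains is
\begin{equation}\label{eq:info}
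I(\cH^1_T;\cH^2_T)
=\int_0^T\!\!\int_0^T\psi(\xi(s,t))\,\lambda^{1,2}(s,t)\,ds\,dt.
\end{equation}
\end{tm}

The constant $M$ may be arbitrarily large, and no condition links $\xi$ to the
margins or to $T$. Setting $s=t$ in (\ref{eq:ab}) gives the ordinary
conditional intensity of neuron 1:
\[
\log\lambda^1(t|\cH^1_t,\cH^2_t)=\log\lambda^1(t|\cH^1_t)
+\sum_{\tau_l<t}\log\xi(t,\tau_l)-\int_0^t[\xi(t,v)-1]\,b(t,v)\,dv.
\]
The first two terms form a familiar cross-coupling model with filter
$\log\xi$. The third is an offset that keeps the law of each neuron unchanged.
In (\ref{eq:info}) the history dependence of the neurons, however complicated,
enters only through the trial average $\lambda^{1,2}$.

\subsection{Binned trains}

The next condition follows from conditions (III) and (IV) of Kass, Kelly and
Loh (2011).

\medskip\noindent\textit{Condition} (II). Each neuron has a refractory period
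of fixed positive length, and each $\lambda^i(t|\{s_1,\ldots,s_k\})$ is a
Lipschitz function of $(s_1,\ldots,s_k,t)$.

\begin{tm}\label{tm:bins}
Suppose that condition \textup{(II)} holds and that $\xi\ge1$ is Lipschitz.
Then, as $\delta\to0$, the process of Theorem~\ref{tm:main} satisfies
\[
P^{1,2}_{1,1}(s,t|\bH^1_s,\bH^2_t)
=\xi(s,t)\,P^1_1(s|\bH^1_s,\bH^2_t)\,P^2_1(t|\bH^1_s,\bH^2_t)+O(\delta^3),
\]
uniformly over $s,t\in\cT$ and over binned histories.
\end{tm}

One process, which does not depend on $\delta$, therefore supports a discrete
loglinear model at all lags and all small bin widths.

\subsection{Case of $\nu\ge3$ neurons}

Write $\cH^{<j}_s=(\cH^1_s,\ldots,\cH^{j-1}_s)$.

\begin{tm}\label{tm:many}
Let $\nu$ regular single-neuron laws be given, together with measurable
functions $\xi_{ij}:[0,T)^2\to[1/M,M]$, $i<j$. Exactly one regular joint law
has these margins and satisfies
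\[
\lambda^{i,j}(s,t|\cH^{<j}_s,\cH^j_t)
=\xi_{ij}(s,t)\,\lambda^i(s|\cH^{<j}_s,\cH^j_t)\,
\lambda^j(t|\cH^{<j}_s,\cH^j_t)\qquad\forall i<j.
\]
Its Kullback--Leibler divergence from the product of its margins is
\[
\sum_{i<j}\int_0^T\!\!\int_0^T\psi(\xi_{ij}(s,t))\,\lambda^{i,j}(s,t)\,ds\,dt.
\]
\end{tm}

This model depends on the order of the neurons. The obvious symmetric version
conditions every pair on all the histories, each up to its own time. In that
version a neuron cannot interact with two others at once.

\begin{pn}\label{pn:three}
Consider a regular law for three neurons, with intensities conditioned on
$\cH=(\cH^1_{t_1},\cH^2_{t_2},\cH^3_{t_3})$ and defined as in
Section~\ref{sec:frame}. Suppose that, for almost all $(t_1,t_2,t_3)$, empty
histories have positive probability and positive intensities, and
\[
\lambda^{i,j}(t_i,t_j|\cH)
=\xi_{ij}(t_i,t_j)\,\lambda^i(t_i|\cH)\,\lambda^j(t_j|\cH)\qquad\forall i<j,
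\]
with $\xi_{ij}>0$ nonrandom. Then
$[\xi_{13}(t_1,t_3)-1][\xi_{23}(t_2,t_3)-1]=0$ almost everywhere.
\end{pn}

\section{Discussion}\label{sec:disc}

Whether synchrony can be history-free at every lag depends on what the joint
spiking rate is divided by. With own-history rates, the models for different
lags become incompatible as the trial lengthens, unless the trains are nearly
independent. With joint-history rates they are always compatible, and the
synchrony function acts as a copula for the two trains.

The negative results do not affect the single-lag theorems of Kass, Kelly and
Loh, or their tests of independence, under which both models hold with factor
1. When synchrony is confined to one narrow bin, as in
Section~\ref{sec:example}, the factor changes appreciably only on rare
histories, and pooled estimates may be little affected. The results matter when
a curve of lagged factors is read as a model for the pair, to be simulated or
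used in a likelihood. Theorem~\ref{tm:main} supplies such a model.

We have not studied estimation of $\xi$, although the likelihood is available
once (\ref{eq:ab}) has been solved on each trial. Theorem~\ref{tm:bins} covers
only excess synchrony, because for $\xi<1$ the intensities need not be bounded.
Finally, we do not know whether the factor $e^{4M\Lambda t}$ can be removed
from Theorem~\ref{tm:rigid}.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{pn:one}]
\emph{Existence.} Replace each terminal value by $T$ plus a standard
exponential variable, with mark 1, and put $\xi_i=1$ when either argument is at
least $T$. The margins now have Lebesgue densities $g_i(s)$ and $g(t)$. It is
enough to solve this problem, because censoring at $T$ does not change
$f_i,A_i,B$ or $S$ on $[0,T)^2$. Let $h_i(s)$ and $h(t)$ be the marginal
hazards, and put $H_1(s)=\sum_i\int_0^sh_i$ and $H_2(t)=\int_0^th$. We work on
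the rectangle $[0,\omega_1)\times[0,\omega_2)$ on which both are finite; they
tend to infinity at $\omega_1$ and $\omega_2$.

For $K\ge1$ let $\phi(z)=\min\{\max(z,0),K\}$, and consider the system
\begin{equation}\label{eq:trunc}
\begin{split}
\alpha_i(s,t)&=1+\int_0^t\bigl[(1-\xi_i)\phi(\alpha_i)\phi(\beta)\bigr](s,v)
\,h(v)\,dv,\\
\beta(s,t)&=1+\sum_i\int_0^s\bigl[(1-\xi_i)\phi(\alpha_i)\phi(\beta)\bigr](u,t)
\,h_i(u)\,du.
\end{split}
\end{equation}
The bracket is bounded and Lipschitz in $(\alpha_i,\beta)$. On each compact
rectangle with a corner at the origin, the right-hand side is therefore a
contraction for the supremum norm weighted by $e^{-C\{H_1(s)+H_2(t)\}}$, with
$C$ large. So there is a unique locally bounded solution. As a limit of Picard
iterates it is measurable in any parameter. It is positive, since
$|\partial_t\alpha_i|\le MKh|\alpha_i|$, and similarly for $\beta$.

Put $\xi^K_i=1-(1-\xi_i)\phi(\alpha_i)\phi(\beta)/(\alpha_i\beta)$, which lies
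between 1 and $\xi_i$. With $a_i=h_i\alpha_i$ and $b=h\beta$,
(\ref{eq:trunc}) becomes
\begin{equation}\label{eq:exp}
\log\alpha_i=\int_0^t(1-\xi^K_i)\,b\,dv,\qquad
\log\beta=\sum_i\int_0^s(1-\xi^K_i)\,a_i\,du.
\end{equation}
Define $S_K=e^{-U}$, where, by (\ref{eq:trunc}) and Fubini's theorem,
\[
U=H_1+H_2+\sum_i\int_0^s\!\!\int_0^t(1-\xi_i^K)a_ib
=H_1(s)+\int_0^tb(s,v)\,dv=H_2(t)+\sum_i\int_0^sa_i(u,t)\,du.
\]
Then
\begin{equation}\label{eq:surv}
\alpha_iS_K=\exp\Bigl\{-H_1-\int_0^t\xi^K_ib\,dv\Bigr\},\qquad
\beta S_K=\exp\Bigl\{-H_2-\sum_i\int_0^s\xi^K_ia_i\,du\Bigr\}.
\end{equation}
Since $U\ge\max(H_1,H_2)$ and $\xi_i^K\ge1/M$, the two integrals in
(\ref{eq:surv}) diverge as $t\uparrow\omega_2$ and $s\uparrow\omega_1$,
respectively. Set $f^K_i=\xi^K_ia_ibS_K$. We have
$f_i^K=-\partial_t(a_iS_K)$ and $\sum_if_i^K=-\partial_s(bS_K)$. Hence $f^K$ is
a probability density with the given margins, with survival function $S_K$, and
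with $A_i=a_iS_K$ and $B=bS_K$. It satisfies (\ref{eq:cross}) with $\xi_i^K$ in
place of $\xi_i$.

We now remove the truncation. By (\ref{eq:surv}), $\alpha_i$ and $\beta$ are at
most $1/S_K$. So the truncation is inactive, and $\xi^K_i=\xi_i$, on
$\mathcal D_K=\{S_K\ge1/K\}$. This set contains $[0,s]\times[0,t]$ whenever it
contains $(s,t)$. By uniqueness for (\ref{eq:trunc}), the solutions for all
$K'\ge K$ agree on $\mathcal D_K$. Under $f^K$,
\[
P(\tau\ge t\,|\,\sigma=s,\kappa=i)=\exp\Bigl\{-\int_0^t\xi^K_ib\,dv\Bigr\}
\le\bigl\{e^{H_1(s)}S_K(s,t)\bigr\}^{1/M}.
\]
The conditional probability of falling outside $\mathcal D_K$ is thus at most
$\{e^{H_1(s)}/K\}^{1/M}$, and the unconditional probability tends to 0 by
dominated convergence. It follows that $f^K$ converges in $L^1$ to a density
$f$ with the given margins, equal to $f^K$ on $\mathcal D_K$ and to 0 outside
$\mathcal D=\bigcup_K\mathcal D_K$. The functions $S,A_i,B$ are integrals of
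the density, so they converge too, and on $\mathcal D_K$ they no longer change
once $K'\ge K$. Hence (\ref{eq:cross}) holds on $\mathcal D$. Outside
$\mathcal D$ we have $S=0$, and so $A_i=B=0$ almost everywhere.

\emph{Information.} Let $\ell=f_i/(g_ig)$. On $\mathcal D$,
\begin{equation}\label{eq:ell}
\log\ell=\log\xi_i+\log\alpha_i+\log\beta
-\sum_j\int_0^s\!\!\int_0^t(1-\xi_j)a_jb.
\end{equation}
Put $m=\sum_j\iint(1-\xi_j)a_jbS=E[1/\xi_\kappa(\sigma,\tau)-1]$. The integral
converges absolutely because $a_jbS=f_j/\xi_j$. By (\ref{eq:exp}) and Fubini's
theorem,
\[
E\log\alpha_\kappa(\sigma,\tau)=\sum_j\iint(1-\xi_j)bA_j=m,\qquad
E\log\beta(\sigma,\tau)=\sum_j\iint(1-\xi_j)a_jB=m.
\]
The last sum in (\ref{eq:ell}) also has mean $m$. Therefore
$E\log\ell=E\log\xi_\kappa+m=E\psi(\xi_\kappa)$. For each $K$ the ratio
$f_i^K/(g_ig)$ is constant in $s\ge T$ and in $t\ge T$, because $\xi_i=1$
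there. So $\ell$ is a function of the censored pair, and censoring does not
change the mutual information.

\emph{Uniqueness.} Take any solution of the original problem, and a rectangle
$[0,s_0]\times[0,t_0]$ in $[0,T)^2$ with $S(s_0,t_0)\ge1/K$. There
$a_i=A_i/S\le Kh_i$ and $b=B/S\le Kh$. By (\ref{eq:cross}),
\[
\partial_ta_i=-f_i/S+a_ib=(1-\xi_i)a_ib,\qquad
\partial_sb=\sum_i(1-\xi_i)a_ib.
\]
Thus $a_i/h_i$ and $b/h$ solve (\ref{eq:trunc}) almost everywhere for the
weights $h_i(s)h(t)$. The contraction estimate, applied to essential suprema,
determines them, and hence determines $S=e^{-U}$ and $A_i$ on the rectangle.
Two solutions therefore agree wherever both survival functions are positive.
By continuity along rays from the origin, and monotonicity, the two functions
have the same zero set, and $A_i=0$ almost everywhere on it. The $A_i$ and the
margin of $\tau$ determine the joint law.
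\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:rigid}]
Put $n=T/\delta$ and $r=\theta/\delta$. Write binned histories of neurons 1 and
2 as binary words $x$ and $y$, with own-history firing probabilities $p(x)$ and
$q(y)$. Let $u_x(y)$ be the probability that train 2 begins with $y$, given
that train 1 begins with $x$. If $p(x)\ge\lambda_0\delta$, multiplying the
hypothesis by $u_x(y)/p(x)$ gives
\begin{equation}\label{eq:reset}
\bigl|u_{x1}(y1)-\zeta(|x|\delta,|y|\delta)\,q(y)\,u_x(y)\bigr|
\le\varepsilon\delta\,u_x(y)/\lambda_0.
\end{equation}
Let $D_{m,j}=D(m\delta,j\delta)$ and
\[
O_{m,j}=\max_{|x|=|x'|=m}\sum_{|y|=j}|u_x(y1)-u_{x'}(y1)|\le2\Gamma\delta.
\]
Both are nondecreasing in $m$, since $u_x$ is an average over extensions of
$x$. From $u_x(y0)=u_x(y)-u_x(y1)$ we get $D_{m,j}\le2\sum_{j'<j}O_{m,j'}$. Put
$\rho=4M\Lambda$ and $\Omega_m=\max_je^{-\rho j\delta}O_{m,j}/\delta$. Then
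\begin{equation}\label{eq:D}
M\Lambda D_{m,j}\le\tfrac12e^{\rho j\delta}\Omega_m.
\end{equation}

Suppose $m+2r\le n$, and let $\eta=\lambda_0\theta e^{-4\Lambda\theta}<1$.
Given any $x$ of length $m$, the $r$ extensions $x0^h1$, $r\le h<2r$, are
disjoint events. Each has conditional probability at least
$(1-\Lambda\delta)^{2r}\lambda_0\delta\ge\eta/r$. Hence
\[
u_x=\frac\eta r\sum_{h=r}^{2r-1}u_{x0^h1}+(1-\eta)\bar u_x,
\]
where $\bar u_x$ is an average of $u_{\tilde x}$ over words $\tilde x$ of
length $m+2r$. Inequality (\ref{eq:reset}) applies to $x0^h$ and to $x'0^h$
with the same value of $\zeta$. Therefore
\[
O_{m,j}\le(1-\eta)O_{m+2r,j}
+\eta\{M\Lambda\delta D_{m+2r,j}+2\varepsilon\delta/\lambda_0\}.
\]
By (\ref{eq:D}),
$\Omega_m\le(1-\eta/2)\Omega_{m+2r}+2\eta\varepsilon/\lambda_0$, and iteration
gives
\[
\Omega_m\le2\Gamma(1-\eta/2)^{\lfloor(n-m)/(2r)\rfloor}
+4\varepsilon/\lambda_0.
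\]
With (\ref{eq:D}), this bounds $D(s,t)$.

Finally, let $s=m\delta$ and $t=j\delta$, take $x=0^m$, and sum
(\ref{eq:reset}) over $|y|=j$. The marginal law of train 2 is an average of the
$u_{x'}$ over words of any fixed length. So $\sum_yu_{x1}(y1)$ is within
$O_{m+1,j}$ of $P^2_1(t)$, and $\sum_yq(y)u_x(y)$ is within
$\Lambda\delta D_{m,j}$ of $P^2_1(t)$. Thus
\[
|\zeta(s,t)-1|P^2_1(t)\le O_{m+1,j}+M\Lambda\delta D_{m,j}
+\varepsilon\delta/\lambda_0,
\]
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:sharp}]
Number the bins backward. Let $X_i$ and $Y_j$ be the indicators of the two
neurons in the bins that are followed by $i$ and $j$ others. Then
(\ref{eq:own}) says that
\begin{equation}\label{eq:peel}
E[\Phi X_iY_j]=c_{ij}E\Phi\qquad
\text{for every function }\Phi\text{ of }(X_{i'})_{i'>i},\ (Y_{j'})_{j'>j},
\end{equation}
where $c_{ij}=p^2\zeta_{ij}\in[0,1]$. Put $\gamma_{ij}=c_{ij}-p^2$.

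\emph{An identity.} Let $I\subseteq\{0,\ldots,k-1\}$ and
$J\subseteq\{0,\ldots,l-1\}$, and consider
\[
E\Bigl[(X_k-p)(Y_l-p)\prod_{i\in I}X_i\prod_{j\in J}Y_j\Bigr].
\]
Apply (\ref{eq:peel}) repeatedly to the smallest remaining indices. If
$|I|=|J|$, the result is $\gamma_{kl}\prod_ac_{i_aj_a}$, where $I$ and $J$ are
matched in order. If $|I|>|J|$, we reach a multiple of $E[\Phi X_i(Y_l-p)]$,
where $\Phi$ is $X_k-p$ times a product of variables $X_{i'}$ with $i<i'<k$.
This equals $(c_{il}-p^2)E\Phi=0$. The case $|I|<|J|$ is symmetric.
Consequently,
\begin{equation}\label{eq:gen}
E\Bigl[(X_k-p)(Y_l-p)\prod_{i<k}(1-zX_i)\prod_{j<l}(1-zY_j)\Bigr]
=\gamma_{kl}R_{kl}(z),
\end{equation}
where $R_{kl}(z)=\sum_mr_mz^{2m}$ and
$r_m=\sum_{|I|=|J|=m}\prod_ac_{i_aj_a}\ge0$, with $r_0=1$. In the same way,
$E[(X_k-p)(Y_l-p)\prod_{i<k}(1-X_i)]=\gamma_{kl}$, so that
$|\gamma_{kl}|\le(1-p)^k$. By symmetry, this proves the stated upper bound on
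$\Delta(k,l)$.

\emph{The upper bound on the rate.} Fix $z,\eta\in(0,1)$ and put $z'=2-z$. Let
\[
G_{kl}=(1-zp)^{-k-l}E\prod_{i<k}(1-zX_i)\prod_{j<l}(1-zY_j).
\]
Since $|1-z'|=1-z$, identity (\ref{eq:gen}) at $z'$ gives
\begin{equation}\label{eq:gam}
|\gamma_{kl}|R_{kl}(z')\le(1-zp)^{k+l}G_{kl}.
\end{equation}
The same identity at $z$ gives
\[
G_{k+1,l+1}-G_{k+1,l}-G_{k,l+1}+G_{kl}
=z^2(1-zp)^{-k-l-2}\gamma_{kl}R_{kl}(z).
\]
As $G_{k0}=G_{0l}=1$, these two relations imply
\begin{equation}\label{eq:volt}
G_{kl}\le1+\sum_{i<k,\,j<l}e_{ij}G_{ij},\qquad
e_{ij}=4R_{ij}(z)/R_{ij}(z')\le4.
\end{equation}

The constants below do not depend on the joint law. By the bound already
proved, there is $k_0$ such that $c_{ij}\ge(1-\eta)^2p^2$ for $i,j\ge k_0$.
Thus, for $k,l\ge k_0$,
\begin{equation}\label{eq:rm}
\binom{k-k_0}{m}\binom{l-k_0}{m}\{(1-\eta)p\}^{2m}\le r_m\le(kl)^m.
\end{equation}
For each $m\ge1$ and all large $k,l$ we have
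$R_{kl}(z)/R_{kl}(z')\le(z/z')^{2m}+m(kl)^{m-1}/r_m$, and the last term tends
to 0 as $\min(k,l)\to\infty$. So there is $k_1$ such that $e_{ij}\le\eta^2$
whenever $i,j\ge k_1$.

Iterating (\ref{eq:volt}) bounds $G_{kl}$ by the sum of $\prod e_{ij}$ over all
chains of pairs $(i,j)$, $i<k$, $j<l$, that increase strictly in both
coordinates. Every element of a chain after the first $k_1$ has $i,j\ge k_1$.
Therefore
\[
G_{kl}\le(1+4kl)^{k_1}\sum_m\binom km\binom lm\eta^{2m}
\le(1+4kl)^{k_1}(1+\eta)^{k+l}.
\]
By (\ref{eq:rm}) and the Cauchy--Schwarz inequality,
\[
R_{k,k+h}(z')\ge\{1+(1-\eta)pz'\}^{2(k-k_0)}/(k+1).
\]
Substituting both bounds in (\ref{eq:gam}) yields
\[
\limsup_{k\to\infty}\Delta(k,k+h)^{1/k}
\le\Bigl\{\frac{(1-zp)(1+\eta)}{1+(1-\eta)(2-z)p}\Bigr\}^2.
\]
Now let $\eta\to0$ and $z\to1$.

\emph{The lower bound.} For $|w|=1$, put $\chi_w(1)=-w$ and
$\chi_w(0)=(1+pw)/(1-p)$, so that $E\chi_w(X_i)=1$. Let
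$\epsilon_0=\{(1-p)/(1+p)\}^{k+l}$ and define
\[
L=1+\epsilon_0\frac{(X_k-p)(Y_l-p)}{(1-p)^2}
\Bigl\langle\prod_{i<k}\chi_w(X_i)\prod_{j<l}\chi_{\bar w}(Y_j)\Bigr\rangle,
\]
where $\langle\cdot\rangle$ averages $w$ over the unit circle. This is real,
and it is nonnegative because $|\chi_w|\le(1+p)/(1-p)$ and $p\le1/2$. Relative
to two independent Bernoulli trains, $L$ is the density of a law with the same
margins.

Let $L_{ij}$ be the density of the variables with indices at least $i$ and $j$,
respectively. It equals 1 if $i>k$ or $j>l$. Otherwise it is obtained from $L$
by deleting the factors with smaller indices. Equation (\ref{eq:own}) requires
that $L_{ij}=\zeta_{ij}L_{i+1,j+1}$ when $X_i=Y_j=1$. For $i>k$ or $j>l$ this
holds with $\zeta_{ij}=1$. The same is true for $i<k$, $j<l$, because
$\chi_w(1)\chi_{\bar w}(1)=1$. For $i=k$, $j<l$, the averaged product is a
polynomial in $\bar w$ without constant term, so both densities equal 1; the
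case $i<k$, $j=l$ is symmetric. For $(i,j)=(k,l)$ the requirement holds with
$\zeta_{kl}=1+\epsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{tm:main} and~\ref{tm:many}]
We first couple a regular group of $d$ neurons with one further neuron. Let
$p_{kl}$ denote the joint density of the first $k$ events of the group and the
first $l$ of the neuron. The margins prescribe $p_{k0}$ and $p_{0l}$. We
proceed by induction on $k+l$. Suppose that $p_{k+1,l}$ and $p_{k,l+1}$ have
been defined and share the margin $p_{kl}$. Apply Proposition~\ref{pn:one} to
the conditional densities $p_{k+1,l}/p_{kl}$ and $p_{k,l+1}/p_{kl}$, and
multiply the resulting density by $p_{kl}$. We call this step $(k,l)$. It
defines $p_{k+1,l+1}$, with margins $p_{k+1,l}$ and $p_{k,l+1}$.

Kolmogorov's extension theorem now gives a regular joint law that has the
prescribed margins and satisfies (\ref{eq:cross}) for all $k,l$. Each step is
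forced, so the law is unique. Its restriction to $[0,T')$ still satisfies
(\ref{eq:cross}), and is therefore the unique solution on that interval. By the
chain rule, the mutual information between the first $k$ and first $l$ events
is the sum of the conditional mutual informations at the steps $(k',l')$ with
$k'<k$ and $l'<l$. Letting $k,l\to\infty$ and using
Proposition~\ref{pn:one}, we find that the mutual information between the
trains is
\[
E\sum_{k,l}\psi(\xi_{\kappa_k}(\sigma_k,\tau_l)).
\]
For $d=1$ this is (\ref{eq:info}). Theorem~\ref{tm:many} follows by adding
neurons $2,\ldots,\nu$ in turn, since the divergence from the product of the
margins is $\sum_jI(\cH^{<j}_T;\cH^j_T)$.

It remains to prove (a) and (b), where $d=1$. On the cell
$(\sigma_k,\sigma_{k+1}]\times(\tau_l,\tau_{l+1}]$, the intensities are the
functions $a,b$ of step $(k,l)$. Almost surely this cell lies in the set
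$\mathcal D$ of that step. In that step $b$ vanishes for $t<\tau_l$, so
(\ref{eq:exp}) gives
\[
a(s,t)=h_1(s)\exp\Bigl\{-\int_{\tau_l}^t[\xi(s,v)-1]\,b(s,v)\,dv\Bigr\},
\]
where $h_1$ is the hazard of $\sigma_{k+1}$ given the first $k$ and $l$ spikes.
If $l=0$, then $h_1(s)=\lambda^1(s|\cH^1_s)$. If $l\ge1$, then $h_1$ is the
hazard of $\sigma$ given $\tau=\tau_l$ in step $(k,l-1)$, which is
$f/B=\xi(s,\tau_l)a(s,\tau_l)$. Induction on $l$ gives the first equation of
(\ref{eq:ab}), for almost every $s$ and all $t$. The second is symmetric.

The ratio $\ell$ at step $(k,l)$ is
$p_{k+1,l+1}p_{kl}/(p_{k+1,l}p_{k,l+1})$. It equals 1 once either train has
reached its terminal value, and its product over all steps telescopes to the
likelihood ratio of the trains. Summing (\ref{eq:ell}) over the cells, and
using (\ref{eq:exp}), gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:bins}]
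The refractory period bounds the number of spikes. Since $\xi\ge1$, we have
$\alpha,\beta\le1$ at every step, so the truncation in (\ref{eq:trunc}) is
never active. By induction over the steps, all hazards on $[0,T)$ are bounded
by one constant and $S>0$ on $[0,T)^2$. We may therefore take versions for
which (\ref{eq:ab}) holds identically, for almost every pair of histories
continued without further spikes.

Fix $s,t\in\cT$ and exact histories $\cH^1_s,\cH^2_t$, continued in this way.
The second equation of (\ref{eq:ab}) shows that $b(u,v)$ is Lipschitz in
$u\in[s,s+\delta)$, uniformly in $v$. The first then shows the same for
$a(u,v)$. By symmetry both are Lipschitz in $v\in[t,t+\delta)$. Given the
histories, the next spikes have joint density $(\xi abS)(u,v)/S(s,t)$ and
marginal densities $(aS)(u,t)/S(s,t)$ and $(bS)(s,v)/S(s,t)$. Within the two
bins, $S(u,v)/S(s,t)=1+O(\delta)$. Given the exact histories, the three
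probabilities in the theorem are thus
\begin{equation}\label{eq:three}
\delta^2(\xi ab)(s,t)+O(\delta^3),\qquad
\delta a(s,t)+O(\delta^2),\qquad \delta b(s,t)+O(\delta^2).
\end{equation}

Now take a second pair of exact histories with the same binned values, and with
intensities $a',b'$. Once $\delta$ is shorter than the refractory period, the
spikes of the two pairs can be matched within $\delta$. Let
$E_1\subseteq[0,s]$ and $E_2\subseteq[0,t]$ be the complements of the occupied
bins, which have total length $O(\delta)$. On $E_1\times E_2$, the factors
before the exponentials in (\ref{eq:ab}) differ by $O(\delta)$. So
$z=|a-a'|+|b-b'|$ satisfies
\[
z(u,v)\le C\delta+C\int_{E_1\cap[0,u]}z(u',v)\,du'
+C\int_{E_2\cap[0,v]}z(u,v')\,dv'
\]
on $E_1\times E_2$. Taking the supremum of $e^{-4C(u+v)}z(u,v)$ gives
$z(s,t)=O(\delta)$. Probabilities given the binned histories are averages of
those given exact histories. They therefore also satisfy (\ref{eq:three}), with
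a single pair of values $a(s,t),b(s,t)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pn:three}]
Let $S(t_1,t_2,t_3)$ be the joint survival function of the three first spikes,
and put $S_I=(-1)^{|I|}\partial_IS$. On empty histories the hypothesis reads
\begin{equation}\label{eq:pairs}
SS_{ij}=\xi_{ij}S_iS_j.
\end{equation}
For almost all $(t_1,t_2)$, the functions $S,S_1,S_2,S_{12}$ are absolutely
continuous in $t_3$. Differentiating the equation for the pair $\{1,2\}$ gives
\begin{equation}\label{eq:diff}
S_3S_{12}+SS_{123}=\xi_{12}(S_{13}S_2+S_1S_{23}).
\end{equation}
Next apply the hypothesis for $\{1,2\}$ when the history of neuron 3 up to a
time $u>t_3$ consists of one spike at $t_3$, and the other histories are empty.
The four functions involved are $S_3,S_{13},S_{23},S_{123}$, each restricted to
the event that the second spike of neuron 3 is no earlier than $u$. Letting
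$u\downarrow t_3$, monotone convergence gives
$S_3S_{123}=\xi_{12}S_{13}S_{23}$. Substitute this and (\ref{eq:pairs}) in
(\ref{eq:diff}), and divide by $\xi_{12}S_1S_2S_3/S>0$. The result is
$1+\xi_{13}\xi_{23}=\xi_{13}+\xi_{23}$.
\end{proof}

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Aertsen, A., Gerstein, G. L., Habib, M. K. and Palm, G. (1989). Dynamics
of neuronal firing correlation: Modulation of ``effective connectivity.''
\emph{J. Neurophysiol.} \textbf{61} 900--917.
\item Barthel, N., Geerdens, C., Czado, C. and Janssen, P. (2019). Dependence
modeling for recurrent event times subject to right-censoring with D-vine
copulas. \emph{Biometrics} \textbf{75} 439--451. arXiv:1712.05845.
\item Bedair, K. F., Hong, Y. and Al-Khalidi, H. R. (2021). Copula-frailty
models for recurrent event data based on Monte Carlo EM algorithm.
arXiv:2106.05204.
\item Bedford, T. and Cooke, R. M. (2002). Vines---a new graphical model for
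dependent random variables. \emph{Ann. Statist.} \textbf{30} 1031--1068.
\item Clayton, D. G. (1978). A model for association in bivariate life tables
and its application in epidemiological studies of familial tendency in chronic
disease incidence. \emph{Biometrika} \textbf{65} 141--151.
\item Dabrowska, D. M. (1988). Kaplan--Meier estimate on the plane.
\emph{Ann. Statist.} \textbf{16} 1475--1489.
\item Hu, T., Nan, B., Lin, X. and Robins, J. M. (2011). Time-dependent cross
ratio estimation for bivariate failure times. \emph{Biometrika} \textbf{98}
341--354.
\item Joe, H. (1996). Families of $m$-variate distributions with given margins
and $m(m-1)/2$ bivariate dependence parameters. In \emph{Distributions with
Fixed Marginals and Related Topics} 120--141. IMS, Hayward, CA.
\item Kass, R. E., Kelly, R. C. and Loh, W.-L. (2011). Assessment of synchrony
in multiple neural spike trains using loglinear point process models.
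\emph{Ann. Appl. Stat.} \textbf{5} 1262--1292. arXiv:1107.5872.
\item Kelly, R. C. and Kass, R. E. (2012). A framework for evaluating pairwise
and multiway synchrony among stimulus-driven neurons. \emph{Neural Comput.}
\textbf{24} 2007--2032.
\item Nan, B., Lin, X., Lisabeth, L. D. and Harlow, S. D. (2006). Piecewise
constant cross-ratio estimation for association of age at a marker event and
age at menopause. \emph{J. Amer. Statist. Assoc.} \textbf{101} 65--77.
\item Ning, J., Chen, Y., Cai, C., Huang, X. and Wang, M.-C. (2015). On the
dependence structure of bivariate recurrent event processes: Inference and
estimation. \emph{Biometrika} \textbf{102} 345--358.
\item Oakes, D. (1989). Bivariate survival models induced by frailties.
\emph{J. Amer. Statist. Assoc.} \textbf{84} 487--493.
\item Pillow, J. W., Shlens, J., Paninski, L., Sher, A., Litke, A. M.,
Chichilnisky, E. J. and Simoncelli, E. P. (2008). Spatio-temporal correlations
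and visual signalling in a complete neuronal population. \emph{Nature}
\textbf{454} 995--999.
\item Truccolo, W., Eden, U. T., Fellows, M. R., Donoghue, J. P. and Brown,
E. N. (2005). A point process framework for relating neural spiking activity to
spiking history, neural ensemble, and extrinsic covariate effects.
\emph{J. Neurophysiol.} \textbf{93} 1074--1089.
\item Ventura, V., Cai, C. and Kass, R. E. (2005). Statistical assessment of
time-varying dependency between two neurons. \emph{J. Neurophysiol.}
\textbf{94} 2940--2947.
\end{description}

\end{document}
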